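# POD SPACES OF A SINGLE NAVIER–STOKES TRAJECTORY ON THE TWO-DIMENSIONAL TORUS CAN HAVE OPTIMAL APPROXIMATION ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation estimates in Sobolev spaces are proved for proper orthogonal decomposition (POD) spaces computed from one solution of the Navier–Stokes equations on the two-dimensional torus. For every smooth time-independent force there is a dense set of initial values for which the POD space of rank $\ell$ approximates all solenoidal mean-free fields in $H^{1+s}$ with $H^1$-error $O(\ell^{-s/2})$, for all $\ell$ and all integers $s\ge1$. No space of dimension $\ell$ has a better order, and $\ell$ exact snapshots on a geometric grid suffice. The backward Euler Galerkin scheme on these spaces converges with optimal order to every sufficiently regular solution, whatever its initial value, force, and viscosity.

**Key words.** proper orthogonal decomposition, Navier–Stokes equations, approximation order, error estimates

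**AMS subject classifications.** 35Q30, 41A25, 65M15, 65M60

## 1. Introduction.

Proper orthogonal decomposition (POD) builds a Galerkin space from states of a dynamical system, the snapshots. Its error analysis was begun by Kunisch and Volkwein [10, 11]. In [11] they explain why their estimates look unlike those for finite elements: nothing is available on how well POD spaces approximate the elements of a function space. The error is therefore expressed by the POD eigenvalues, and only the solution that supplied the snapshots is treated.

Estimates of this type have since been refined considerably; see [8, 9, 15] and the survey [2]. Less is known when the basis is used for other data. For a class of semilinear equations, Ma, Xue, and Zhang [12] bound the error at a new parameter by the error at the reference parameter plus a modulus of the parameter distance. The second term does not decrease with the rank. For linear problems, Wei et al. [17] transfer a POD basis between two related sources that are combinations of finitely many eigenfunctions.

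In this article we ask whether the function space estimates missing in [11] can be true. *Can the POD spaces of one trajectory approximate all smooth functions as efficiently as finite element spaces of the same dimension?* For the Stokes equations on the torus with a steady force they never do (Example 2.2). We show that the convective term changes the answer. For the Navier–Stokes equations on the two-dimensional torus, with any smooth steady force and a dense set of initial values, we obtain three results.

1. Every subspace that fits the trajectory up to $\varepsilon$ in $L^2(0,T;H^1)$ approximates all solenoidal mean-free fields in $H^{1+s}$ up to $C|\log\varepsilon|^{-s}$ in $H^1$ (Theorem 4.3).
2. The POD spaces of rank $\ell$ have the optimal order $\ell^{-s/2}$ for all $\ell$ and all integers $s\geq1$. This holds for the $L^2$ and the $H^1$ inner product, and for continuous as well as geometrically spaced snapshots (Theorem 4.4).
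3. The scheme of [11] on these spaces has $L^2$-error $O(\ell^{-(s+1)/2}+\Delta\tau)$ for every sufficiently regular flow, however far its data are from those of the snapshots (Theorem 5.1).

For a residual set of initial values the optimal order is attained along a sequence of ranks (Corollary 4.6). We know of no earlier approximation order for POD spaces of a single nonlinear trajectory that holds on a whole Sobolev space.

The proof adds small oscillating packets to the initial value. Each packet leaves a prescribed smooth trace through the convective term, and a time average of the trajectory isolates that trace. The transfer from high to low frequencies is familiar from norm inflation [3] and controllability [1]. Disjointly supported oscillations with prescribed stress come from convex integration [6], and viscously decaying ones are used in [4]. The time averages are a variant of the moment method [7]. The new point is quantitative: $K^2$ traces can be isolated at once by averages of norm $e^{CK}$, which matches the decay $e^{-c\sqrt\ell}$ of the POD eigenvalues.

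The results are asymptotic. The initial values are specially constructed, the constants are very large, and the snapshots must be very accurate (Remark 4.5). No-slip boundary conditions are not treated.

Section 2 fixes the equations and section 3 the POD spaces. The approximation theorems are proved in section 4 and applied to the backward Euler scheme in section 5. Two appendices contain the technical proofs.

## 2. The Navier–Stokes equations on the torus.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$, and let $H$ be the space of real solenoidal fields in $L^2(\Omega)^2$ with mean zero. With $A=-\Delta$ we set

$$V_s=D(A^{(1+s)/2}),\qquad \|\varphi\|_s=\|A^{(1+s)/2}\varphi\|_H,\qquad V=V_0 .$$

Thus $V_1=D(A)$ and $\|\varphi\|_H\le\|\varphi\|_V\le\|\varphi\|_s$ for $s\geq 0$. Moreover, $\|\varphi\|_V=\|\operatorname{curl}\varphi\|_{L^2}$, and $\|\varphi\|_s$ is equivalent to $\|\operatorname{curl}\varphi\|_{H^s}$. We write

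$$b(\varphi,\psi,\chi)=\langle B(\varphi,\psi),\chi\rangle_{V',V}=\int_\Omega(\varphi\cdot\nabla)\psi\cdot\chi\,dx .$$

Throughout we fix $T>0$, an integer $\sigma\ge1$, and a smooth time-independent force $f\in H$, which may be zero. The snapshots are taken from the solution of

$$y_t+Ay+B(y,y)=f\quad\text{in }(0,T],\qquad y(0)=y_0\in V_\sigma. \tag{2.1}$$

The viscosity has been scaled to one. The following facts are classical; see [5, Chapters 9–12] and [16, sections 3, 4, 7].

**THEOREM 2.1.** *Problem* (2.1) *has a unique solution $y\in C([0,T];V_\sigma)$, which is smooth if $y_0$ is smooth. The map $y_0\mapsto y$ is Lipschitz continuous from $V$-bounded sets into $C([0,T];V)$. For each $y_0$ there is $\theta\in(0,1)$ such that $y$ extends to a bounded holomorphic function, with values in the complexification of $V$, on the union of the discs $|z-t|<\theta t$, $0<t\le T$.*

**EXAMPLE 2.2.** If $B$ is omitted, then $y(t)=A^{-1}f+e^{-tA}(y_0-A^{-1}f)$. The first eigenspace of $A$ has dimension four, and the component of $y(t)$ in it stays in a subspace of dimension two. For every $y_0$, therefore, some first eigenfunction is orthogonal to all snapshots. The same happens for (2.1) itself if $f$ and $y_0$ are $\pi$-periodic in both variables. Hence the results below need the nonlinearity, and in general they cannot hold for all $y_0$.

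## 3. The POD method.

### 3.1. Computation of the POD basis.

Let $X=V$ or $X=H$, and let $\alpha$ be one of the following measures on $[0,T]$.

- (C) Lebesgue measure.
- (G) The trapezoidal rule on the geometric grid
$$t_0=0,\qquad t_j=Te^{(j-n)/\sqrt n}\quad(1\le j\le n).$$
Its weights are $\alpha_j=(t_{j+1}-t_{j-1})/2$, where $t_{-1}=0$ and $t_{n+1}=T$.

As in [11, section 3], let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of

$$\mathcal Rz=\int\langle z,y(t)\rangle_X\,y(t)\,d\alpha(t),$$

with $X$-orthonormal eigenfunctions $\psi_i$. The POD space is $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. If there are fewer than $\ell$ positive eigenvalues, all of them are used. We call $\ell\ge1$ *admissible* if we are in case (C), or in case (G) with $\ell\le n+1$. Recall that

$$\int\operatorname{dist}_X(y(t),V^\ell)^2\,d\alpha=\sum_{i>\ell}\lambda_i=\min_{\dim W\le\ell}\int\operatorname{dist}_X(y(t),W)^2\,d\alpha . \tag{3.1}$$

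### 3.2. Two measures for the quality of a subspace.

For a closed subspace $W\subset V$ we define

$$\varepsilon(W)=\Big(\int_0^T\operatorname{dist}_V(y(t),W)^2\,dt\Big)^{1/2},\qquad d_s(W)=\sup_{\|\varphi\|_s\le1}\operatorname{dist}_V(\varphi,W).$$

The first quantity concerns one trajectory and the second a whole function space. Clearly $d_s(W)\le1$.

If $\dim W\le\ell$, some nonzero combination of the first $\ell+1$ eigenfunctions of $A$ is $V$-orthogonal to $W$. The corresponding eigenvalues are $O(\ell)$, so

$$d_s(W)\ge c_s\,\ell^{-s/2}\qquad\text{whenever }\dim W\le\ell, \tag{3.2}$$

with $c_s>0$. Fourier spaces attain this order.

The next lemma rests on geometric refinement toward $t=0$, as in $hp$ time stepping [14]. It is proved in Appendix A.

**LEMMA 3.1.** *For every $y_0\in V_\sigma$ there are $C,c>0$, independent of $\ell$ and $n$, such that $\varepsilon(V^\ell)\le Ce^{-c\sqrt\ell}$ for both choices of $X$ and of $\alpha$ and all admissible $\ell$.*

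## 4. Approximation properties of POD spaces.

### 4.1. Time averages of a trajectory.

We use the operator $\mathcal Y:L^2(0,T)\to V$ of [11, section 3.2],

$$\mathcal Y\phi=\int_0^T\phi(t)y(t)\,dt .$$

By the Cauchy–Schwarz inequality,

$$\operatorname{dist}_V(\mathcal Y\phi,W)\le\varepsilon(W)\,\|\phi\|_{L^2(0,T)} . \tag{4.1}$$

Our aim is to approximate every smooth field by some $\mathcal Y\phi$ with $\phi$ not too large. For a unit vector $\xi$ let $\xi^\perp=(-\xi_2,\xi_1)$ and $D_\xi=(\xi\cdot\nabla)(\xi^\perp\cdot\nabla)$. The central step is the following proposition, proved in Appendix B.

**PROPOSITION 4.1.** *There are positive integers $r,P$ depending only on $\sigma$, and $L_0=L_0(\sigma,f,T)$, with the following property. Let $L\ge L_0$, let $\xi$ be a unit vector, and let $\bar y_0\in V$ be smooth with $\|\operatorname{curl}\bar y_0\|_{C^r}\le L$. Let $a_1,\dots,a_M$, $M\le(\log L)^2$, be smooth real functions with $\|a_j\|_{C^{r+2}}\le L$ and pairwise disjoint supports, each contained in a square of side $\pi$.*

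*Then there exist a smooth $h\in V$ and $\phi_1,\dots,\phi_M\in L^2(0,T)$ with*

$$\|h\|_\sigma\le L^{-1},\qquad\|\operatorname{curl}h\|_{C^r}\le L^P,\qquad\|\phi_j\|_{L^2(0,T)}\le L^P,$$

*such that the solution of* (2.1) *with $y_0=\bar y_0+h$ satisfies*

$$\|\operatorname{curl}\mathcal Y\phi_j-D_\xi(a_j^2)\|_{L^2}\le L^{-1},\qquad j=1,\dots,M. \tag{4.2}$$

The functions $D_\xi(a^2)$ can serve as a finite element basis. We use the partition of unity method [13] to show this.

**LEMMA 4.2.** *For every integer $s\ge1$ there are $J_s$ and $C_s$ such that for every even $K\ge4$ there is a family of pairs $(a,\xi)$ with the following properties.*

(a) *It consists of $J_s$ subfamilies of $K^2/4$ pairs each. Within a subfamily $\xi$ is constant and the smooth functions $a$ have pairwise disjoint supports, each in a square of side $\pi$. Moreover, $\|a\|_{C^{r+2}}\le C_sK^{r+2}$.*

(b) *There are linear functionals $c_{a,\xi}$ on $V_s$ such that for all $\varphi\in V_s$*

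$$\sum|c_{a,\xi}(\varphi)|\le C_sK^2\|\varphi\|_s,\qquad\Big\|\operatorname{curl}\varphi-\sum c_{a,\xi}(\varphi)D_\xi(a^2)\Big\|_{L^2}\le C_sK^{-s}\|\varphi\|_s .$$

*Proof.* For $\xi=(1,0)$ and $\xi'=(1,1)/\sqrt2$ we have $D_\xi=\partial_1\partial_2$ and $D_{\xi'}=(\partial_2^2-\partial_1^2)/2$. Hence $D_\xi^2+D_{\xi'}^2=\Delta^2/4$, and

$$\operatorname{curl}\varphi=D_\xi F+D_{\xi'}F',\qquad F=4D_\xi\Delta^{-2}\operatorname{curl}\varphi,\quad F'=4D_{\xi'}\Delta^{-2}\operatorname{curl}\varphi .$$

The $H^{s+2}$-norms of $F$ and $F'$ are at most $C\|\varphi\|_s$. It suffices to approximate these two functions in $H^2$ by combinations of squares.

Choose $\chi,\tilde\chi\in C_c^\infty((-1,1)^2)$ with $\sum_{z\in\mathbb Z^2}\chi(x-z)=1$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Let $\rho=2\pi/K$. For $z\in(\mathbb Z/K\mathbb Z)^2$ set $Q_z=\rho z+(-\rho,\rho)^2$ and $\chi_z(x)=\chi(x/\rho-z)$. Let $p_z$ be the $L^2(Q_z)$-projection of $F$ onto the polynomials of degree at most $s+1$. The Bramble–Hilbert lemma gives

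$$\|\chi_z(F-p_z)\|_{H^2}\le C\sum_{i=0}^2\rho^{i-2}\|F-p_z\|_{H^i(Q_z)}\le C\rho^s\|F\|_{H^{s+2}(Q_z)} .$$

The squares have bounded overlap, so $\|F-\sum_z\chi_zp_z\|_{H^2}\le CK^{-s}\|F\|_{H^{s+2}}$.

Expand $p_z$ in the monomials $(x/\rho-z)^\gamma$, $|\gamma|\le s+1$. The coefficients are bounded by $C\rho^{-1}\|F\|_{L^2(Q_z)}$, so the sum of their moduli over all $z$ is at most $CK^2\|F\|_{L^2}$. Finally,

$$\chi(x)x^\gamma=a_{\gamma,+}^2-a_{\gamma,-}^2,\qquad a_{\gamma,\pm}=\tilde\chi\pm\tfrac14\chi\,x^\gamma .$$

We take the functions $a_{\gamma,\pm}(x/\rho-z)$, paired with $\xi$ and with $\xi'$. A subfamily is obtained by fixing the direction, $\gamma$, the sign, and $z$ modulo 2. ∎

### 4.2. Estimates in Sobolev spaces.

**THEOREM 4.3.** *There is a dense set $\mathcal D\subset V_\sigma$ such that for every $y_0\in\mathcal D$ and every integer $s\ge1$ there is $C>0$ with the following property. If $W\subset V$ is a closed subspace, $0<\varepsilon\le1/2$, and $\varepsilon(W)\le\varepsilon$, then*

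$$d_s(W)\le C\,|\log\varepsilon|^{-s}. \tag{4.3}$$

*Proof.* Take any smooth $y_0^{(1)}\in V$ and a large $L_1\ge\max(L_0,e^2,\|\operatorname{curl}y_0^{(1)}\|_{C^r})$. We set

$$L_{i+1}=L_i^{P+3},\qquad y_0^{(i+1)}=y_0^{(i)}+h_i .$$

Here $h_i$ is either zero or obtained from Proposition 4.1 with $L=L_i$ and $\bar y_0=y_0^{(i)}$. The hypothesis $\|\operatorname{curl}y_0^{(i)}\|_{C^r}\le L_i$ holds by induction, because $L_i+L_i^P\le L_{i+1}$.

The limit $y_0$ exists in $V_\sigma$ and satisfies $\|y_0-y_0^{(i)}\|_\sigma\le2/L_i$. Since $y_0^{(1)}$ is arbitrary and $L_1$ can be arbitrarily large, these limits form a dense set $\mathcal D$.

Let $\phi$ be one of the functions produced in step $i$, belonging to a pair $(a,\xi)$. By Theorem 2.1, replacing $y_0^{(i+1)}$ by $y_0$ changes $\mathcal Y\phi$ in $V$ by at most $CL_i^P/L_{i+1}=CL_i^{-3}$. The constant depends only on $f$, $T$, and $\|y_0^{(1)}\|_V$. For large $L_1$ the solution starting from $y_0$ therefore satisfies

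$$\|\operatorname{curl}\mathcal Y\phi-D_\xi(a^2)\|_{L^2}\le2/L_i . \tag{4.4}$$

We now specify the functions used in each step. The steps $i=2^{s-1}(2k+1)$, $k\ge0$, are assigned to the order $s$. They form an arithmetic progression with difference $2^s$, which we cut into consecutive blocks of $J_s$ steps. For a block with first index $i$ we set $K=2\lfloor\log L_i\rfloor$, so that

$$K/2\le\log L_i\le K .$$

If $C_sK^{r+2}\le L_i$, the $J_s$ steps of the block treat the $J_s$ subfamilies of Lemma 4.2. This is permitted, since $K^2/4\le(\log L_i)^2$. Otherwise we take $h=0$ in these steps, which happens for only finitely many blocks of order $s$.

Let $b_s=(P+3)^{2^sJ_s}$. All steps $i'$ of the block satisfy $\log L_{i'}\le b_sK$, and the next block of order $s$ has a parameter at most $2b_sK$. For a block that was carried out, let $\phi_{a,\xi}$ be the function produced for $(a,\xi)$, and define

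$$\Phi\varphi=\sum c_{a,\xi}(\varphi)\,\phi_{a,\xi}.$$

By Lemma 4.2 and (4.4),

$$\|\Phi\varphi\|_{L^2(0,T)}\le C_sK^2e^{Pb_sK}\|\varphi\|_s,\qquad\|\varphi-\mathcal Y\Phi\varphi\|_V\le C_s\big(K^{-s}+2K^2e^{-K/2}\big)\|\varphi\|_s .$$

Hence there is $\Gamma_s$, depending only on $s$ and $\sigma$, such that

$$\|\Phi\|_{\mathcal L(V_s,L^2(0,T))}\le e^{\Gamma_sK},\qquad\|I-\mathcal Y\Phi\|_{\mathcal L(V_s,V)}<\Gamma_sK^{-s}. \tag{4.5}$$

Together with (4.1) this yields

$$d_s(W)\le\Gamma_sK^{-s}+e^{\Gamma_sK}\varepsilon(W). \tag{4.6}$$

For small $\varepsilon$ choose the largest available $K\le|\log\varepsilon|/(2\Gamma_s)$. Then $K\ge|\log\varepsilon|/(4b_s\Gamma_s)$, and the last term in (4.6) is at most $\sqrt\varepsilon$. This proves (4.3) for small $\varepsilon$. For the remaining $\varepsilon$ it follows from $d_s(W)\le1$. ∎

Combining Theorem 4.3 with Lemma 3.1 gives the main result.

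**THEOREM 4.4.** *Let $y_0\in\mathcal D$, let $X=V$ or $X=H$, and let the snapshots be as in* (C) *or* (G). *For every integer $s\ge1$ there is $C>0$, independent of $\ell$ and $n$, such that for all admissible $\ell$*

$$\inf_{\psi\in V^\ell}\|\varphi-\psi\|_V\le C\,\ell^{-s/2}\,\|\varphi\|_s\qquad\text{for all }\varphi\in V_s. \tag{4.7}$$

*Proof.* For large $\ell$ apply (4.3) with $\varepsilon=Ce^{-c\sqrt\ell}$. For the remaining $\ell$ use $d_s(V^\ell)\le1$. ∎

*Remark* 4.5. The order in (4.7) is optimal by (3.2). The choice $\ell=n+1$ shows that the span of $\ell$ snapshots already attains it.

The logarithm in (4.3) cannot be improved for any $y_0\in V_\sigma$. Indeed, the POD spaces satisfy both $\varepsilon(V^\ell)\le Ce^{-c\sqrt\ell}$ and $d_s(V^\ell)\ge c_s\ell^{-s/2}$.

The theorem relies on modes of very small energy. Suppose that, in case (C) with $X=V$, the POD space $W$ is computed from a function within distance $\eta$ of $y$ in $L^2(0,T;V)$. Then (3.1) gives $\varepsilon(W)\le Ce^{-c\sqrt\ell}+2\eta$. For small $\eta$, (4.3) then guarantees only $d_s(W)\le C(\ell^{-s/2}+|\log\eta|^{-s})$.

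**COROLLARY 4.6.** *In case* (C) *there is a dense $G_\delta$ subset of $V_\sigma$ such that, for each $y_0$ in it and each integer $s\geq1$, estimate* (4.7) *holds for infinitely many $\ell$ with $C$ independent of $\ell$.*

*Proof.* Let $\mathcal G_{s,k}$ be the set of all $y_0$ for which (4.5) holds with some $K\ge k$ and some $\Phi$. This set contains $\mathcal D$, and it is open by Theorem 2.1. For $y_0\in\bigcap_{s,k}\mathcal G_{s,k}$, estimate (4.6) holds for arbitrarily large $K$. Take $\ell=\lceil((\Gamma_s+1)K/c)^2\rceil$ with $c$ from Lemma 3.1. Then $d_s(V^\ell)\le\Gamma_sK^{-s}+Ce^{-K}\le C'\ell^{-s/2}$. ∎

## 5. Backward Euler Galerkin method.

We now apply the spaces $V^\ell$ to a problem unrelated to (2.1):

$$u_t+\nu Au+B(u,u)=g\quad\text{in }(0,T'],\qquad u(0)=u_0, \tag{5.1}$$

where $\nu>0$, $T'>0$, and $g\in C([0,T'];H)$ are arbitrary. Let $0=\tau_0<\dots<\tau_m=T'$ be any grid, with steps $\delta\tau_k$ and maximal step $\Delta\tau$. Write $\bar\partial U_k=(U_k-U_{k-1})/\delta\tau_k$.

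In the scheme of [11], $U_0$ is the $H$-orthogonal projection of $u_0$ onto $V^\ell$, and $U_k\in V^\ell$ solves

$$\langle\bar\partial U_k,\psi\rangle_H+\nu\langle U_k,\psi\rangle_V+b(U_k,U_k,\psi)=\langle g(\tau_k),\psi\rangle_H\quad\text{for all }\psi\in V^\ell. \tag{5.2}$$

At least one solution exists [11, Theorem 4.2].

**THEOREM 5.1.** *Let $V^\ell$ be as in Theorem* 4.4. *Suppose that the solution of* (5.1) *belongs to $H^1(0,T';V_s)\cap H^2(0,T';H)$ for an integer $s\ge1$. Then there are $C,\overline{\Delta\tau}>0$, independent of $\ell$, $n$, and the grid, such that for $\Delta\tau\le\overline{\Delta\tau}$ every solution of* (5.2) *satisfies*

$$\max_{k}\|U_k-u(\tau_k)\|_H\le C\big(\ell^{-(s+1)/2}+\Delta\tau\big),$$

$$\Big(\sum_{k=1}^m\delta\tau_k\|U_k-u(\tau_k)\|_V^2\Big)^{1/2}\le C\big(\ell^{-s/2}+\Delta\tau\big).$$

*Proof.* With (4.7) available, the usual finite element argument applies. Let $P^\ell$ be the $V$-orthogonal projection onto $V^\ell$. For $\varrho=P^\ell\varphi-\varphi$ we have

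$$\|\varrho\|_H^2=\langle\varrho,A^{-1}\varrho\rangle_V\le d_1(V^\ell)\|\varrho\|_V\|\varrho\|_H .$$

Therefore

$$\|P^\ell\varphi-\varphi\|_H+\ell^{-1/2}\|P^\ell\varphi-\varphi\|_V\le C\ell^{-(s+1)/2}\|\varphi\|_s . \tag{5.3}$$

Set $u_k=u(\tau_k)$, $\vartheta_k=U_k-P^\ell u_k$, $\varrho_k=P^\ell u_k-u_k$, and $w_k=u_t(\tau_k)-\bar\partial u_k$. Testing (5.1) and (5.2) with $\vartheta_k$ and using $b(U_k,\vartheta_k,\vartheta_k)=0$ gives

$$\langle\bar\partial\vartheta_k,\vartheta_k\rangle_H+\nu\|\vartheta_k\|_V^2=\langle w_k-\bar\partial\varrho_k,\vartheta_k\rangle_H-N_k,$$

where

$$N_k=b(\vartheta_k,P^\ell u_k,\vartheta_k)+b(\varrho_k,u_k,\vartheta_k)+b(u_k,\varrho_k,\vartheta_k)+b(\varrho_k,\varrho_k,\vartheta_k).$$

The function $u$ is bounded in $V_1\subset L^\infty$, and both $\|P^\ell u_k\|_V$ and $\|\varrho_k\|_V$ are at most $\|u_k\|_V$. In the last three terms we exchange the second and third arguments of $b$. With $\|\varphi\|_{L^4}^2\le C\|\varphi\|_H\|\varphi\|_V$ we find

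$$|N_k|\le C(\|\vartheta_k\|_H+\|\varrho_k\|_H)\|\vartheta_k\|_V .$$

Young's inequality now yields

$$\|\vartheta_k\|_H^2-\|\vartheta_{k-1}\|_H^2+\nu\,\delta\tau_k\|\vartheta_k\|_V^2\le C\delta\tau_k\big(\|\vartheta_k\|_H^2+\|\varrho_k\|_H^2+\|\bar\partial\varrho_k\|_H^2+\|w_k\|_H^2\big).$$

Furthermore, $\|\vartheta_0\|_H\le\|\varrho_0\|_H$ and

$$\sum_k\delta\tau_k\|w_k\|_H^2\le\Delta\tau^2\|u_{tt}\|^2_{L^2(0,T';H)},\qquad\sum_k\delta\tau_k\|\bar\partial\varrho_k\|_H^2\le\|(I-P^\ell)u_t\|^2_{L^2(0,T';H)} .$$

For $C\Delta\tau\le1/2$, the discrete Gronwall lemma and (5.3) bound $\max_k\|\vartheta_k\|_H^2+\sum_k\delta\tau_k\|\vartheta_k\|_V^2$ by $C(\ell^{-(s+1)}+\Delta\tau^2)$. The triangle inequality and (5.3) give both claims. ∎

*Remark* 5.2. These estimates contain no POD eigenvalue, stiffness matrix, or projection norm. No difference quotients are added to the snapshots, and the two time grids are independent of each other.

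## Appendix A. Proof of Lemma 3.1.

By Theorem 2.1 there are $\eta\in(0,1]$ and $M_0$ such that $Z(v)=y(Te^v)$ is holomorphic and bounded by $M_0$ in $V$ on the closed disc of radius $\eta$ about each real $v\le0$. We first show that

$$\int\operatorname{dist}_V(y(t),V^\ell)^2\,d\alpha\le Ce^{-c_1\sqrt\ell} \tag{A.1}$$

for some $c_1>0$. In case (C) this is the assertion.

**A.1. Case $X=V$.** Let $p=\lfloor\sqrt\ell\rfloor$. Divide $[-p\eta/2,0]$ into $p$ intervals of equal length. On each of them the Taylor polynomial of $Z$ of degree $p-1$ at the right endpoint has error at most $2^{1-p}M_0$. The coefficients of these polynomials span a space $W\subset V$ of dimension at most $p^2\le\ell$.

The remaining times form the interval $[0,t_*]$ with $t_*=Te^{-p\eta/2}$. Its measure is $t_*$ in case (C). In case (G) it is at most $e\,t_*+t_1$, and $t_1\le Ce^{-\sqrt\ell}$ because $\ell\le n+1$. Thus

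$$\int\operatorname{dist}_V(y,W)^2\,d\alpha\le Ce^{-c\sqrt\ell}.$$

By (3.1) and $\|\cdot\|_H\le\|\cdot\|_V$, we get $\sum_{i>\ell}\lambda_i\le Ce^{-c\sqrt\ell}$ for both choices of $X$. For $X=V$ this is (A.1).

**A.2. Case $X=H$.** We use orthogonality in time, as in [15]. The functions $v_i=\lambda_i^{-1/2}\langle y,\psi_i\rangle_H$ are orthonormal in $L^2(\alpha)$, and $\sqrt{\lambda_i}\,\psi_i=\int v_iy\,d\alpha\in D(A)$. Let

$$z=y-\sum_{i\le\ell}v_i\int v_iy\,d\alpha .$$

Then $y(t)-z(t)\in V^\ell$ and $\int\|z\|_H^2\,d\alpha=\sum_{i>\ell}\lambda_i$. Bessel's inequality gives $\int\|Az\|_H^2\,d\alpha\le\int\|Ay\|_H^2\,d\alpha\le C$. Since $\|z\|_V^2\le\|z\|_H\|Az\|_H$, the Cauchy–Schwarz inequality proves (A.1).

**A.3. The geometric grid.** It remains to pass from the grid to all times. Let $e_j=\operatorname{dist}_V(y(t_j),V^\ell)$ and $p=\lfloor c_2\sqrt\ell\rfloor$ with $c_2=\min(\eta/16,c_1/4)$. We may assume $p\ge2$, since the assertion is trivial for bounded $\ell$. Note that $p/\sqrt n\le\eta/8$.

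For $t\in[t_j,t_{j+1}]$, $1\le j<n$, choose $p$ consecutive nodes among $t_1,\dots,t_n$ that include $t_j$ and $t_{j+1}$. In the variable $v$ they are equispaced and lie in an interval of length at most $\eta/8$. By Cauchy's estimate, polynomial interpolation of $Z$ at these nodes has error at most $8^{-p}M_0$ on that interval. The Lebesgue constant is at most $2^p$. Hence

$$\operatorname{dist}_V(y(t),V^\ell)\le8^{-p}M_0+2^p\max_ie_i ,$$

with the maximum taken over the chosen nodes. Each of them satisfies $t_{j+1}-t_j\le C\alpha_i$, and each node is chosen for at most $2p$ values of $j$. Therefore

$$\varepsilon(V^\ell)^2\le M_0^2t_1+C8^{-2p}+Cp\,4^p\sum_i\alpha_ie_i^2 .$$

By (A.1) and the choice of $c_2$, the right-hand side is at most $Ce^{-c\sqrt\ell}$. ∎

## Appendix B. Proof of Proposition 4.1.

**B.1. A moment problem.** We begin with the time averages.

**LEMMA B.1.** *Let $K,p\ge1$ be integers, let $\Lambda\subset\{2^{i/K}:i=0,1,\dots\}$ be finite, and let $\mu_*\in\Lambda$. There is a real function $\phi$ on $(0,\infty)$ with*

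$$\|e^{\tau/2}\phi\|_{L^2(0,\infty)}\le(1+\mu_*)2^pe^{12Kp},\qquad\int_0^\infty\phi\,e^{-\mu_*\tau}d\tau=1,$$

*and $\int_0^\infty\phi\,\tau^ie^{-\mu\tau}d\tau=0$ for $0\le i<p$ and all $\mu\in\Lambda\cup\{0\}$ with $\mu\ne\mu_*$.*

*Proof.* Consider

$$G(z)=\frac1{z+1}\Big(\frac z{z+1}\prod_{\mu\in\Lambda\setminus\{\mu_*\}}\frac{z-\mu}{z+\mu}\Big)^p .$$

This function vanishes at infinity and has its poles in $(-\infty,-1]$. It is thus the Laplace transform of a real exponential polynomial $\phi_0$, and its zeros give the vanishing moments.

On the line $\operatorname{Re}z=-1/2$ we have $|z|=|z+1|$ and $|z-\mu|/|z+\mu|\le1+2/\mu$. Since $\sum_{\mu\in\Lambda}1/\mu\le2K$, Plancherel's theorem gives $\|e^{\tau/2}\phi_0\|_{L^2}\le e^{4Kp}$.

At $\mu_*$ we use $\int_0^\infty\log\coth x\,dx=\pi^2/8$ to obtain

$$\prod_{\mu\ne\mu_*}\frac{|\mu_*-\mu|}{\mu_*+\mu}\ge\prod_{i\ge1}\tanh^2\frac{i\log2}{2K}\ge\exp\Big(-\frac{\pi^2K}{2\log2}\Big)\ge e^{-8K}.$$

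Hence $|G(\mu_*)|\ge(1+\mu_*)^{-1}2^{-p}e^{-8Kp}$, and $\phi=\phi_0/G(\mu_*)$ has the required properties. ∎

**B.2. Parameters and scaling.** We set

$$N=\sigma+6,\qquad r=10N,\qquad\delta=L^{-q},\qquad\epsilon=\delta^{\sigma+3}.$$

The integer $q\ge1$ is fixed at the end. We write $F\lesssim G$, or $F=O(G)$, if $|F|\le L^CG$ for $L\ge L_0$, where **$C$ depends on $\sigma$ but not on $q$**. The threshold $L_0$ may depend on $\sigma$, $q$, $f$, and $T$. Only derivatives of order at most $r$ of $\operatorname{curl}\bar y_0$ and of the $a_j$ occur before section B.6, so these are all $O(1)$. The same is true of $M$.

Choose an integer $K\in[\log L,\log L+2]$ that is not divisible by 3, and let

$$\mu_j=2^{3j/K},\qquad j=1,\dots,M.$$

Then $1\le\mu_j\le L^3$. The $3M$ numbers $\mu_j,2\mu_j,4\mu_j$ are distinct powers of $2^{1/K}$, because $0,K,2K$ are distinct modulo 3. We denote their set by $\Lambda$.

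Let $J(\zeta,\omega)=\partial_1\zeta\,\partial_2\omega-\partial_2\zeta\,\partial_1\omega$. In the fast time $\tau=t/\delta^2$ the vorticity $\omega=\operatorname{curl}y$ solves

$$\mathcal N(\omega):=\partial_\tau\omega-\delta^2\Delta\omega+\delta^2J(\Delta^{-1}\omega,\omega)-\delta^2\operatorname{curl}f=0 .$$

We construct an approximate solution. Unless stated otherwise, all estimates refer to $0\le\tau\le L$, so that powers of $\tau$ are $O(1)$.

Define $\bar\omega_0=\operatorname{curl}\bar y_0$ and, recursively,

$$(i+1)\bar\omega_{i+1}=\Delta\bar\omega_i-\sum_{i'+i''=i}J(\Delta^{-1}\bar\omega_{i'},\bar\omega_{i''}),$$

with $\operatorname{curl}f$ added on the right for $i=0$. The polynomial $\bar\omega=\sum_{i=0}^N\bar\omega_i(\delta^2\tau)^i$ has mean zero and satisfies

$$\mathcal N(\bar\omega)=O(\delta^{2N+2}). \tag{B.1}$$

With $\nabla^\perp=(-\partial_2,\partial_1)$, its velocity is $\bar y=\nabla^\perp\Delta^{-1}\bar\omega$. The linearization of $\mathcal N$ at $\bar\omega$, applied to $\Delta\zeta$, is

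$$\mathcal L\zeta=(\partial_\tau-\delta^2\Delta)\Delta\zeta+\delta^2\bar y\cdot\nabla\Delta\zeta+\delta^2J(\zeta,\bar\omega).$$

**B.3. The packets.** Fix $j$ and drop it from the notation. Let $k=\sqrt\mu$ and $\theta=k\,\xi\cdot x/\delta$, defined on the square that contains $\operatorname{supp}a$. For an amplitude $E$ supported in $\operatorname{supp}a$,

$$\delta^2\Delta(Ee^{i\theta})=e^{i\theta}(-\mu+\delta D)E,\qquad D=2ik\,\xi\cdot\nabla+\delta\Delta .$$

It follows that

$$\delta^2\mathcal L(Ee^{i\theta-\mu\tau})=-\mu\,e^{i\theta-\mu\tau}(\partial_\tau E-\delta QE),$$

where

$$\mu Q=D\partial_\tau+\mu D-\delta D^2+\bar y\cdot(ik\xi+\delta\nabla)(-\mu+\delta D)-\delta^2\nabla^\perp\bar\omega\cdot(ik\xi+\delta\nabla).$$

The operator $Q$ has order at most four in $x$. Its coefficients are polynomials in $\tau$ of degree at most $N$, and they are $O(1)$ together with all derivatives that occur. Let $\mathcal I$ denote integration from $0$ to $\tau$, and set

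$$E=\sum_{i=0}^{N-1}(\delta\,\mathcal IQ)^ia,\qquad\zeta=e^{-\mu\tau}\operatorname{Re}(Ee^{i\theta}).$$

Then $E$ is supported in $\operatorname{supp}a$ and is a polynomial in $\tau$ of degree less than $N^2$. Moreover, $E|_{\tau=0}=a$, and $E=a+O(\delta)$ in $C^3$. The sum telescopes to $\partial_\tau E-\delta QE=-\delta Q(\delta\,\mathcal IQ)^{N-1}a$. Since $\delta^{N-2}=\epsilon\delta$, we obtain

$$\epsilon\,\mathcal L\zeta=O(\epsilon^2\delta). \tag{B.2}$$

**B.4. The trace of a packet.** In this subsection $\partial_1$ and $\partial_2$ denote the derivatives along $\xi$ and $\xi^\perp$. This rotation leaves $J$ unchanged. Put

$$\zeta'=(\Delta+\mu\delta^{-2})\zeta=\delta^{-1}e^{-\mu\tau}\operatorname{Re}(e^{i\theta}DE).$$

Since $J(\zeta,\zeta)=0$, we have $J(\zeta,\Delta\zeta)=J(\zeta,\zeta')$. Up to the factor $e^{-\mu\tau}$ and errors $O(\delta)$,

$$\delta\partial_1\zeta=-ka\sin\theta,\qquad\partial_2\zeta=\partial_2a\cos\theta,$$

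$$\delta^2\partial_1\zeta'=-2\mu\,\partial_1a\cos\theta,\qquad\delta\partial_2\zeta'=-2k\,\partial_1\partial_2a\sin\theta .$$

Consequently,

$$\begin{aligned}\delta^2J(\zeta,\Delta\zeta)&=2\mu e^{-2\mu\tau}\big(a\,\partial_1\partial_2a\,\sin^2\theta+\partial_1a\,\partial_2a\,\cos^2\theta\big)+O(\delta)\\&=2\mu e^{-2\mu\tau}(S-R\cos2\theta)+O(\delta),\end{aligned}$$

where

$$S=\tfrac14D_\xi(a^2),\qquad R=\tfrac12(a\,\partial_1\partial_2a-\partial_1a\,\partial_2a).$$

The function $\beta=-\delta^2\Delta(R\cos2\theta)/(4\mu)$ has mean zero. It satisfies $\beta=R\cos2\theta+O(\delta)$ and $\delta^2\Delta\beta=-4\mu\beta+O(\delta)$. We define

$$w=e^{-2\mu\tau}(S+\beta)-e^{-4\mu\tau}\beta . \tag{B.3}$$

Then $(\partial_\tau-\delta^2\Delta)w=-2\mu e^{-2\mu\tau}(S-\beta)+O(\delta)$, and hence

$$(\partial_\tau-\delta^2\Delta)w+\delta^2J(\zeta,\Delta\zeta)=O(\delta). \tag{B.4}$$

Note also that $w=O(1)$, $\nabla w=O(\delta^{-1})$, and $w|_{\tau=0}=S$.

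**B.5. Comparison with the exact solution.** Restoring the index $j$, we set

$$\omega^\circ=\bar\omega+\epsilon\sum_j\Delta\zeta_j,\qquad\omega'=\epsilon^2\sum_jw_j,\qquad\omega^*=\omega^\circ+\omega' .$$

All three functions have mean zero. We define $h\in V$ by $\omega^*|_{\tau=0}=\operatorname{curl}(\bar y_0+h)$, that is,

$$\operatorname{curl}h=\sum_j\big(\epsilon\,\Delta(a_j\cos\theta_j)+\epsilon^2S_j\big). \tag{B.5}$$

The supports are disjoint, so $J(\zeta_i,\Delta\zeta_j)=0$ for $i\ne j$. Therefore

$$\begin{aligned}\mathcal N(\omega^*)={}&\mathcal N(\bar\omega)+\epsilon\sum_j\mathcal L\zeta_j+\epsilon^2\sum_j\big((\partial_\tau-\delta^2\Delta)w_j+\delta^2J(\zeta_j,\Delta\zeta_j)\big)\\&+\delta^2J(\Delta^{-1}\omega^*,\omega')+\delta^2J(\Delta^{-1}\omega',\omega^\circ).\end{aligned}$$

The first line is $O(\epsilon^2\delta)$ by (B.1), (B.2), and (B.4). Since $\epsilon\le\delta^3$, the functions $\nabla\omega^\circ$, $\nabla\omega^*$, and $\nabla\Delta^{-1}\omega^*$ are $O(1)$. In addition, $\nabla\omega'=O(\epsilon^2\delta^{-1})$ and $\|\nabla\Delta^{-1}\omega'\|_{L^2}\lesssim\epsilon^2$. Altogether,

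$$\|\mathcal N(\omega^*)\|_{L^2}\lesssim\epsilon^2\delta .$$

Let $\omega$ be the vorticity of the solution with initial value $\bar y_0+h$. The difference $z=\omega-\omega^*$ vanishes at $\tau=0$ and solves

$$\partial_\tau z-\delta^2\Delta z+\delta^2J(\Delta^{-1}\omega,z)+\delta^2J(\Delta^{-1}z,\omega^*)=-\mathcal N(\omega^*).$$

We test with $z$. The third term drops out, and $\|\nabla\Delta^{-1}z\|_{L^2}\le\|z\|_{L^2}$. Thus

$$\frac d{d\tau}\|z\|_{L^2}\le\delta^2\|\nabla\omega^*\|_{L^\infty}\|z\|_{L^2}+\|\mathcal N(\omega^*)\|_{L^2}.$$

For $q$ large in terms of $\sigma$ we have $L\delta^2\|\nabla\omega^*\|_{L^\infty}\le1$. Gronwall's lemma then gives

$$\|\omega(\tau)-\omega^*(\tau)\|_{L^2}\lesssim\epsilon^2\delta\qquad\text{for }0\le\tau\le L. \tag{B.6}$$

**B.6. Isolation of the traces.** The function $\omega^*$ is defined for all $\tau\ge0$, with $\|\omega^*(\tau)\|_{L^2}\lesssim(1+\tau)^{N^2}$. It is a sum of terms $e^{-\mu\tau}$, $\mu\in\Lambda\cup\{0\}$, multiplied by polynomials in $\tau$ of degree less than $N^2$. The rates $2\mu_j$ and $4\mu_j$ occur only in $w_j$, where the polynomials are constant.

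Apply Lemma B.1 with $p=N^2$, once for $\mu_*=2\mu_j$ and once for $\mu_*=4\mu_j$. Let $\tilde\phi_j$ be the sum of the two functions obtained. Since $K\le\log L+2$, we have $\|e^{\tau/2}\tilde\phi_j\|_{L^2}\lesssim1$. By (B.3),

$$\int_0^\infty\tilde\phi_j\,\omega^*\,d\tau=\epsilon^2\big((S_j+\beta_j)-\beta_j\big)=\frac{\epsilon^2}4D_\xi(a_j^2).$$

The part of this integral over $\tau>L$ has $L^2$-norm $O(e^{-L/4})$, and $e^{-L/4}\le\epsilon^2\delta$ for $L\ge L_0$. We also take $L_0$ so large that $L\delta^2\le T$. Define

$$\phi_j(t)=4\epsilon^{-2}\delta^{-2}\,\tilde\phi_j(t/\delta^2)\quad\text{for }0\le t\le L\delta^2,$$

and $\phi_j(t)=0$ otherwise. From (B.6) we obtain

$$\|\operatorname{curl}\mathcal Y\phi_j-D_\xi(a_j^2)\|_{L^2}\lesssim\delta,\qquad\|\phi_j\|_{L^2(0,T)}\lesssim\epsilon^{-2}\delta^{-1}.$$

Finally, (B.5) and $\|a_j\|_{C^{r+2}}\le L$ give

$$\|h\|_\sigma\lesssim\epsilon\,\delta^{-\sigma-2}=\delta,\qquad\|\operatorname{curl}h\|_{C^r}\lesssim\delta^{-r-2}.$$

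The powers of $L$ hidden in these four estimates do not depend on $q$. We can therefore fix $q$, depending only on $\sigma$, so that both bounds of order $\delta$ are at most $L^{-1}$. We then fix $P$ so that the other two bounds are at most $L^P$. ∎
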